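\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcR}{\mathcal{R}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\id}{id}

\title{The Sharp Exponent for Stable Autoencoders on Polyhedral Data and Limits of Latent Space Unique Continuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider unique continuation with boundary data compressed by an autoencoder, as proposed by Burman, Larson, Larsson, and Lundholm. We ask what latent dimension $m$ is needed when the product of the Lipschitz constants of encoder and decoder is at most $\Lambda$. For any probability measure on a compact polyhedron of dimension $n\le m$, we construct an autoencoder that is exact outside a set of measure $\Lambda^{-\lceil m/2\rceil}$, up to a constant and a power of $\log\Lambda$. The construction threads overlapping sheets of the data through each other along the skeleton and dual skeleton of a graded mesh. The exponent is sharp: for the uniform measure on a product of $n$ stars with at least three arms, the mean squared error is at least a constant times $\Lambda^{-\lceil m/2\rceil}$ whenever $m<2n$, while it vanishes for $m=2n$ and large $\Lambda$. Products of stars are the limits of the Gaussian test data of the above authors as the bell curves separate. For the Laplace equation and their quasilinear model equation, we obtain the same rates for unique continuation methods whose latent variable is a Lipschitz function of the measurement.
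\end{abstract}

\section{Introduction}

Recovering the solution of an elliptic equation from an interior measurement is severely ill-posed, but it becomes Lipschitz stable if the Dirichlet trace lies in a known finite-dimensional space \cite{BO}. The stability constant grows quickly with the dimension, so one wants to describe the admissible traces by few variables. Burman, Larson, Larsson, and Lundholm \cite{BLLL} do this with a linear expansion followed by an autoencoder, and then fit the measurement by optimizing over the latent space.

How far can this reduction be taken? For data generated by $n$ parameters, the expectation in \cite{BLLL} is that $n$ latent variables should be enough. Their polynomial example agrees with this. Their example built from $L$ Gaussian bell curves agrees less well, particularly when $n$ does not divide $L$, and nine latent variables are used for a problem with three parameters.

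Our starting point is that these Gaussian data lie close to a product of $n$ star graphs. If the stars have three or more arms, the product does not embed in $\IR^m$ for any $m<2n$. This fact alone gives no bound on the training loss, since an encoder may fail on a set of small probability. To make that set small, however, the encoder must be steep. We determine the price. If $\Lambda$ bounds the product of the two Lipschitz constants, the least mean squared error on the product of stars is
\[
\Lambda^{-\lceil m/2\rceil+o(1)},\qquad n\le m\le 2n-1,\qquad \Lambda\to\infty .
\]
The upper bound is the harder half, and it holds for every polyhedron of dimension at most $m$. Cutting a polyhedron into pieces and discarding a collar around the cuts gives only $\Lambda^{-1}$. We show that singularities of codimension $\lceil m/2\rceil$ suffice, even when $m=n$ and there is no spare direction in which to separate overlapping pieces.

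\paragraph{Contributions.} Let $q=\lceil m/2\rceil$.
\begin{itemize}
\item For every probability measure on a compact polyhedron of dimension at most $m$, and every $0<p<q$, we construct a Lipschitz decoder and an exact, possibly discontinuous, encoder whose pointwise Lipschitz constant is in $L^p$. Truncation gives the error bound $\Lambda^{-q}(\log\Lambda)^S$, where $S$ depends on the polyhedron and $m$ (Theorem~\ref{thm:upper}).
\item For the uniform measure on a product of $n$ stars with at least three arms, and $n\le m\le 2n-1$, neither the range $p<q$ nor the exponent $q$ can be improved (Theorem~\ref{thm:sharp}). In particular, passing from an odd latent dimension to the next even one does not change the exponent until $2n$ is reached.
\item For the two equations of \cite{BLLL}, these rates carry over to Lipschitz latent space methods for unique continuation. On the same products of stars with $m<2n$, every descent method whose iterates depend continuously on the measurement stalls for some noise-free datum (Theorem~\ref{thm:uc}).
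\item We give versions of the bounds for Gaussian data with small overlap. We also show, on a disc, that the best stability constant for these products of stars is that of $2n$ linear parameters, up to a factor depending only on the number of arms (Section~\ref{sec:examples}).
\end{itemize}

\paragraph{Previous Works.}
Kvalheim and Sontag \cite{KS} show that a compact $n$-manifold has autoencoders with $n$ latent variables that are accurate outside a set of arbitrarily small measure. Franco, Fraulin, Manzoni, and Zunino \cite{FFMZ} obtain arbitrarily small mean error for PDEs with $n$ random parameters. These are the closest results, and they give no rate in terms of Lipschitz constants. Large bi-Lipschitz pieces of rectifiable sets are a classical subject \cite{DS}, and almost surely injective linear encoders with $m>n$ are studied in \cite{BGS}. Lipschitz bounds on encoder and decoder define the stable widths of \cite{CDPW}, where the question is the decay of the worst-case error as $m$ grows.

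The nonembeddability of products of stars is known. It is a form of the van Kampen--Flores theorem, see \cite{Mat03,Sko}. Matou\v{s}ek \cite{Mat90} used that theorem to find $k$-point metric spaces that need distortion of order $k^{1/\lceil m/2\rceil}$ in $\IR^m$, and our lower bound adapts his mechanism to measures. A different quantification, by angles, is given in \cite{AFHSS}. A threshold near half the dimension also governs the sign of the Jacobian of a Sobolev homeomorphism \cite{HM,CHT}.

\paragraph{Comparison between this Work and Others.}
The main new result is the upper bound, with exact reconstruction, at the exponent allowed by topology. Its proof combines three standard tools: Whitney cubes \cite{Stein}, the description of a simplex as a join of opposite faces, and averaging over the position of a singular set as in Federer and Fleming \cite{FF}. Our upper bounds concern Lipschitz maps, and we make no claim about the size or training of networks. The lower bounds hold for every architecture.

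\paragraph{Outline.} Section~2 sets up the problem, and Section~3 proves the lower bound. Section~4 contains the construction and the main theorems. Section~5 treats two examples from \cite{BLLL}, and Section~6 concludes.

\paragraph{Notation.}
\begin{itemize}
\item The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, the unit vectors are $e_l$, and $\|\cdot\|_\omega$ is the $L^2(\omega)$-norm. We write $A\lesssim B$ for $A\le CB$ and state what $C$ depends on.
\item The latent dimension is $m\ge1$, and $q=\lceil m/2\rceil$ throughout.
\item A compact polyhedron is a finite union of closed simplices. All measures are Borel measures.
\end{itemize}

\section{Inverse Problem and Stable Autoencoders}

\subsection{Inverse Problem}\label{sec:ip}

Let $\Omega$ be a bounded connected Lipschitz domain and $\omega\subset\Omega$ a nonempty open set. Let $\varphi_1,\dots,\varphi_N$ be linearly independent Lipschitz functions on $\partial\Omega$, and put $g_a=\sum_j a_j\varphi_j$ for $a\in\IR^N$. The two equations used in \cite{BLLL} are the Euler--Lagrange equations of $\frac12\int_\Omega|\nabla F(u)|^2$, where $F(0)=0$ and either $F'=1$ or $F'(s)=\sqrt{1+s^2}$. With $H$ denoting harmonic extension, the solution with trace $g_a$ is
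\begin{equation}
u_a=F^{-1}\bigl(H F(g_a)\bigr).
\end{equation}
The task is to recover $u_a$ from $u_a|_\omega$, knowing that $a$ lies in a compact set $X\subset\IR^N$. The usual compactness argument gives Lipschitz stability.

\begin{lem}\label{lem:stab}
Let $B\subset\IR^N$ be a closed ball. With constants depending on $B$, $\Omega$, $\omega$, and the $\varphi_j$,
\begin{equation}
|a-b|\lesssim\|u_a-u_b\|_\omega\le\|u_a-u_b\|_{H^1(\Omega)}\lesssim|a-b|,\qquad a,b\in B.
\end{equation}
\end{lem}
\begin{proof}
Put $v_a=F(u_a)$. Then $v_a-v_b=H(w_{a,b}\,g_{a-b})$, where
\[
w_{a,b}=\int_0^1F'(g_{b+t(a-b)})\,dt\ge1
\]
is uniformly bounded in the Lipschitz norm. The energy estimate and the maximum principle bound $v_a-v_b$ by $C|a-b|$ in $H^1\cap L^\infty$. The chain rule for the smooth function $F^{-1}$ gives the last inequality.

The function $(a,b,c)\mapsto\|H(w_{a,b}\,g_c)\|_\omega$ is continuous on the compact set $B\times B\times\{|c|=1\}$. It is positive by unique continuation for harmonic functions. Hence $|a-b|\lesssim\|v_a-v_b\|_\omega$. Since the $u_a$ are uniformly bounded, $|v_a-v_b|\lesssim|u_a-u_b|$ pointwise, and the first inequality follows.
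\end{proof}

\subsection{Stable Autoencoders}

An \emph{autoencoder} is a pair of maps $E:\IR^N\to\IR^m$ and $D:\IR^m\to\IR^N$. It is \emph{$\Lambda$-stable} if both are Lipschitz and $\Lip(E)\Lip(D)\le\Lambda$. This product does not change when the latent space is rescaled. For a probability measure $\mu$ on $\IR^N$ we define
\begin{equation}
\boxed{\mcR_m(\mu,\Lambda)=\inf\int\err(a)^2\,d\mu(a),\qquad \err(a)=|a-D(E(a))|}
\end{equation}
where the infimum is over all $\Lambda$-stable autoencoders.

We also need discontinuous encoders. An \emph{exact pair} on a closed set $X\subset\IR^N$ consists of a Borel map $E:X\to\IR^m$ and a Lipschitz map $D:\IR^m\to\IR^N$ with $D\circ E=\id_X$. The sensitivity of $E$ at $a$ is
\begin{equation}
\ell_E(a)=\sup_{b\in X\setminus\{a\}}\frac{|E(a)-E(b)|}{|a-b|}\in[0,\infty].
\end{equation}
This is a lower semicontinuous function of $(a,E(a))$, and hence a Borel function of $a$. It satisfies $\ell_{f\circ g}(a)\le\ell_f(g(a))\,\ell_g(a)$.

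We use Kirszbraun's theorem: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant \cite[Chapter~1]{BL}.

\begin{lem}\label{lem:trunc}
Let $(E,D)$ be an exact pair on a compact set $X$, and let $t>0$. There is a $t\Lip(D)$-stable autoencoder with $\err=0$ on $\{\ell_E\le t\}$ and $\err\le\diam X$ on $X$.
\end{lem}
\begin{proof}
The restriction of $E$ to $\{\ell_E\le t\}$ is $t$-Lipschitz. Extend it to $\IR^N$, and compose $D$ with the nearest point projection onto the convex hull of $X$.
\end{proof}

\section{Analysis for a Model Data Set}

\subsection{Products of Stars}

The star with $M$ arms is
\begin{equation}
Y_M=\{se_l:\ 0\le s\le1,\ 1\le l\le M\}\subset\IR^M .
\end{equation}
Our model data set is the $n$-dimensional polyhedron $Y_M^n\subset\IR^N$, where $N=nM$. We write its points in blocks, $a=(a^1,\dots,a^n)$, and regard $Y_3$ as a subset of $Y_M$ when $M\ge3$.

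For $M\ge3$, the linear map
\begin{equation}\label{eq:B}
B_M:\IR^M\to\IR^2,\qquad B_Me_l=\bigl(\cos(2\pi l/M),\sin(2\pi l/M)\bigr)
\end{equation}
sends the arms isometrically into distinct rays, so it is bi-Lipschitz on $Y_M$. Apply it to each block and extend the inverse. This gives an autoencoder with $m=2n$ that is exact on $Y_M^n$, with $\Lambda$ depending only on $M$. For $M=2$, the map $y\mapsto y_1-y_2$ does the same with $m=n$.

The next lemma is the classical obstruction to going lower. We include a proof of the form we need. It uses the Borsuk--Ulam theorem: a continuous map from $S^k$ to $\IR^k$ takes the same value at some pair of antipodal points \cite{Mat03}.

\begin{lem}\label{lem:collision}
Let $j\ge1$ and $0<r\le1$.
\begin{enumerate}
\item[(i)] For every continuous $f:Y_3^j\to\IR^{2j-1}$ there are $a,b$ with $f(a)=f(b)$ and $|a-b|\ge1$.
\item[(ii)] Let $\Sigma_r=\{a\in Y_3^{j+1}:|a|_\infty=r\}$. For every continuous $f:\Sigma_r\to\IR^{2j}$ there are $a,b$ with $f(a)=f(b)$ and $|a-b|\ge r$.
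\end{enumerate}
\end{lem}
\begin{proof}
On the plane $V=\{w\in\IR^3:w_1+w_2+w_3=0\}$ define $\kappa(w)_l=(w_l-\operatorname{median}(w))_+$. The vector $\kappa(w)$ has at most one nonzero entry. The vectors $\kappa(w)$ and $\kappa(-w)$ have disjoint supports, and both vanish only when $w=0$. Apply $\kappa$ blockwise on $V^j$, and map the unit sphere $S^{2j-1}\subset V^j$ to $Y_3^j$ by
\[
w\mapsto\frac{\kappa(w)}{\max\{|\kappa(w)|_\infty,|\kappa(-w)|_\infty\}} .
\]
The Borsuk--Ulam theorem gives $a,b$ with $f(a)=f(b)$, disjoint supports, and $\max\{|a|_\infty,|b|_\infty\}=1$. This proves (i).

For (ii), apply this conclusion to the continuous map $Y_3^{j+1}\to\IR^{2j+1}$ given by
\[
a\mapsto|a|_\infty\bigl(f(ra/|a|_\infty),1\bigr),\qquad 0\mapsto0 .
\]
The last component forces $|a|_\infty=|b|_\infty=1$, and then $f(ra)=f(rb)$.
\end{proof}

\subsection{Lower Error Estimate}

We allow the measure to miss a neighborhood of the center of each star, since this is needed for Gaussian data.

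\begin{prop}\label{prop:lower}
Let $M\ge3$ and let $\mu=\nu_1\otimes\dots\otimes\nu_n$ be a product of probability measures on $Y_M$. Assume that each $\nu_k$ is at least $\beta>0$ times length measure on $\{se_l:\eta\le s\le1,\ l\le3\}$, where $\eta\ge0$. If $m\le2n-1$, $\Lambda\ge1$, and $32\sqrt n\,\Lambda\eta\le1$, then every $\Lambda$-stable autoencoder satisfies
\begin{equation}
\boxed{\mu\{\err\ge1/8\}\gtrsim\beta^{q+1}\Lambda^{-q}}
\end{equation}
with a constant depending only on $n$.
\end{prop}
\begin{proof}
The assumptions imply $\beta\le1$. Put $s=(16\sqrt n\,\Lambda)^{-1}$, so that $\eta\le s/2$. Then
\begin{equation}\label{eq:ball}
\nu_k\{y':|y'-y|\le s\}\ge\beta s/2,\qquad y\in Y_3 .
\end{equation}
The function $\err$ is $2\Lambda$-Lipschitz. Therefore
\begin{equation}\label{eq:spread}
\err(a)\ge1/4\quad\text{and}\quad\max_k|a^k-b^k|\le s\qquad\Longrightarrow\qquad\err(b)\ge1/8 .
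\end{equation}
Also, $E(a)=E(b)$ implies $\err(a)+\err(b)\ge|a-b|$.

Suppose that $m=2q-1$. Then $q\le n$, and we fix the last $n-q$ blocks. Lemma~\ref{lem:collision}(i) gives a point with $\err\ge1/2$ whose first $q$ blocks lie in $Y_3$. By \eqref{eq:ball} and \eqref{eq:spread}, the conditional probability of $\{\err\ge1/8\}$ is at least $(\beta s/2)^q$.

Suppose that $m=2q$. Then $q+1\le n$, and we fix the last $n-q-1$ blocks. Let $P$ be the conditional probability of $\{\err\ge1/8\}$. For $k\le q+1$ and $l\le3$, let $P_{k,l}(r)$ be the probability of the same event over the other $q$ free blocks when $a^k=re_l$. For each $r\in[1/2,1]$, Lemma~\ref{lem:collision}(ii) gives a point of $\Sigma_r$ with $\err\ge1/4$. One of its blocks has the form $re_l$. Varying the other blocks, we find
\[
\sum_{k,l}P_{k,l}(r)\ge(\beta s/2)^q .
\]
For each $k$, Fubini's theorem gives $P\ge\beta\sum_l\int_{1/2}^1P_{k,l}(r)\,dr$. Summing over $k$ yields $(q+1)P\ge(\beta/2)(\beta s/2)^q$.

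In both cases, integration over the fixed blocks completes the proof.
\end{proof}

\section{Autoencoders Based on Graded Meshes}

\paragraph{Overview.} A polyhedron of dimension at most $m$ lies in finitely many graphs over $\IR^m$. Projection to $\IR^m$ loses only the information of which graph a point belongs to. We store that information as follows.
\begin{itemize}
\item Given two graphs, we take a mesh whose local size is comparable to the gap between them.
\item We contract one graph toward a skeleton of dimension $q-1$ and the other toward the dual skeleton. Their images become disjoint, and each contraction is singular only in codimension at least $q$.
\item We shift the singular sets to suit the measure, and repeat for the remaining gaps.
\end{itemize}
Until Proposition~\ref{prop:two} is proved, $\rho:\IR^m\to[0,\infty)$ is $1$-Lipschitz, $U=\{\rho>0\}$, and constants depend only on $m$.

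\subsection{The Mesh}

\begin{lem}\label{lem:mesh}
There is a locally finite conforming triangulation of $U$, with vertices labeled $0,\dots,m$, such that every $m$-simplex $T$ has one vertex of each label and
\begin{equation}\label{eq:mesh}
\diam T\le\rho(z)/4,\qquad|\nabla\lambda_i|\lesssim1/\rho(z),\qquad z\in T.
\end{equation}
Here $\lambda_0,\dots,\lambda_m$ are the barycentric coordinates of $T$.
\end{lem}
\begin{proof}
Select the maximal closed dyadic cubes $Q$ with $\diam Q\le\frac14\min_Q\rho$. They cover $U$ and have disjoint interiors. Since the parent of a selected cube fails the condition,
\begin{equation}\label{eq:whitney}
\rho(z)/10\le\diam Q\le\rho(z)/4,\qquad z\in Q.
\end{equation}
In particular the family is locally finite in $U$.

For $z\in U$, take a smallest selected cube $Q$ containing $z$. Let $K(z)$ be the relatively open face of $Q$, of any dimension from $0$ to $m$, that contains $z$. It depends only on $z$ and the size of $Q$. We claim that $K(w)=K(z)$ for $w\in K(z)$. Otherwise $w$ lies in a smaller selected cube. The ancestor $Q'$ of that cube with the size of $Q$ contains $K(z)$, and hence $z$. Interior points of $Q'$ near $z$ lie in selected cubes strictly contained in $Q'$. By local finiteness one of those cubes contains $z$, contrary to the choice of $Q$.

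Thus the cells $K(z)$ partition $U$. If $w$ is in the relative boundary of $K(z)$, then $K(w)$ is a cell of the same or a finer dyadic grid, and so lies in that boundary. The boundary of each cell is therefore a finite union of cells. Triangulate the cells in order of increasing dimension, by coning from the center over the triangulated boundary. Label each center by the dimension of its cell.

The vertices of an $m$-simplex $T$ are the centers $v_i$ of cells $K_i$ with $\dim K_i=i$ and $K_{i-1}\subset\partial K_i$. The distance from $v_i$ to the affine hull of $K_{i-1}$ is half the side of $K_i$. By \eqref{eq:whitney}, this is comparable to $\rho(z)$ for $z\in T$. Hence $T$ has volume $\gtrsim\rho(z)^m$ and diameter at most $\rho(z)/4$, which gives \eqref{eq:mesh}.
\end{proof}

Let $\theta:U\to[0,1]$ be the continuous piecewise linear function that is $0$ at vertices with label less than $q$ and $1$ at the others. Put $\delta=\min\{\theta,1-\theta\}$ on $U$, and $\delta=1/2$ outside $U$. On each $T$, the function $1-\theta$ is a sum of $q$ barycentric coordinates, and $\theta$ is a sum of $m+1-q\ge q$ of them. If $\delta\le s$, all coordinates in one of the two groups are at most $s$. Consequently
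\begin{equation}\label{eq:vol}
\operatorname{vol}\{z\in T:\delta(z)\le s\}\lesssim s^q\operatorname{vol}(T).
\end{equation}
This is where the exponent $\lceil m/2\rceil$ enters.

A point $z\in T$ with $0<\theta<1$ can be written as
\begin{equation}\label{eq:join}
z=(1-\theta)z'+\theta z'',\qquad z'=\frac{\sum_{i<q}\lambda_iv_i}{1-\theta},\qquad z''=\frac{\sum_{i\ge q}\lambda_iv_i}{\theta}.
\end{equation}
For a Lipschitz function $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$, define
\begin{equation}
\Phi_\psi(z)=(1-\psi(\theta))z'+\psi(\theta)z''.
\end{equation}
Set $\Phi_\psi(z)=z$ if $\theta(z)\in\{0,1\}$ or $z\notin U$. The definitions agree on common faces.

\begin{lem}\label{lem:profile}
We have $|\Phi_\psi(z)-z|\le\rho(z)/4$ and $\Lip(\Phi_\psi)\lesssim\Lip(\psi)$ on $\IR^m$.
\end{lem}
\begin{proof}
The identity $\Phi_\psi(z)-z=(\psi(\theta)-\theta)(z''-z')$ gives the first bound and the continuity of $\Phi_\psi$. In the interior of $T$, \eqref{eq:mesh} gives
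\[
|\nabla z'|\lesssim\frac1{1-\theta},\qquad|\nabla z''|\lesssim\frac1\theta,\qquad|z''-z'|\,|\nabla\theta|\lesssim1 .
\]
Since $1-\psi(\theta)\le\Lip(\psi)(1-\theta)$ and $\psi(\theta)\le\Lip(\psi)\theta$, we obtain $|\nabla\Phi_\psi|\lesssim\Lip(\psi)$ almost everywhere in $T$.

To pass to $\IR^m$ we use the following observation. Suppose that $f$ is $C$-Lipschitz on each closed simplex and that $|f|\le C\rho$ on $\IR^m$. Then $f$ is $C$-Lipschitz on $\IR^m$. Indeed, a segment $[z,w]\subset U$ is covered by finitely many simplices, and if the segment leaves $U$ then $\rho(z)+\rho(w)\le|z-w|$. Apply this to $f=\Phi_\psi-\id$, noting that $\Lip(\psi)\ge1$.
\end{proof}

\subsection{Encoding Two Sheets}

\begin{prop}\label{prop:two}
Let $W_\rho=\{(z,t)\in\IR^{m+1}:t=0\text{ or }t=\rho(z)\}$. For every finite measure $\nu$ on $W_\rho$ and every $0<p<q$, there is an exact pair on $W_\rho$ with
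\begin{equation}\label{eq:two}
\boxed{\Lip(D)\lesssim1,\qquad\int\ell_E^p\,d\nu\lesssim\frac{\nu(W_\rho)}{q-p}}
\end{equation}
\end{prop}
\begin{proof}
\emph{The two branches.} Let $\zeta$ be the piecewise linear function with values $0,1,0,1$ at $0,\frac13,\frac23,1$. Let $\chi$ be the one with values $0,0,1,1$ at the same points. In the notation of \eqref{eq:join}, define
\[
E_i(z)=\Bigl(1-\frac{2i+\theta}3\Bigr)z'+\frac{2i+\theta}3\,z'',\qquad i=0,1 .
\]
If $\theta(z)=0$, use this formula with $z'=z$ and $z''=v_m$. If $\theta(z)=1$, use $z'=v_0$ and $z''=z$. In both cases the vertices are those of the first $m$-simplex containing $z$ in a fixed enumeration. Outside $U$, set $E_i(z)=z$. These Borel maps satisfy
\begin{equation}\label{eq:branches}
\Phi_\zeta\circ E_i=\id,\qquad|E_i(z)-z|\le\rho(z)/4,\qquad\chi(\theta(E_i(z)))=i\quad\text{for }z\in U .
\end{equation}

\emph{The shifted pair.} For $\xi\in\IR^m$ with $|\xi|\le1/2$, let $\tau(z)=z+\rho(z)\xi$. This is a bijection of $\IR^m$ with
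\[
\Lip(\tau)\le\tfrac32,\qquad\Lip(\tau^{-1})\le2,\qquad\tfrac12\rho\le\rho\circ\tau\le\tfrac32\rho .
\]
Put $\Pi=\tau^{-1}\circ\Phi_\zeta$ and define
\begin{equation}
E(z,i\rho(z))=E_i(\tau(z)),\qquad D(y)=\bigl(\Pi(y),\ \chi(\theta(y))\,\rho(\Pi(y))\bigr).
\end{equation}
The last component of $D$ is taken to be zero outside $U$. By \eqref{eq:branches}, $D\circ E=\id$. Lemma~\ref{lem:profile} gives $\Lip(\Pi)\lesssim1$ and $\rho\circ\Pi\le\frac52\rho$. Since $|\nabla\theta|\lesssim1/\rho$, the last component of $D$ is uniformly Lipschitz on each simplex. The observation in the proof of Lemma~\ref{lem:profile} now gives $\Lip(D)\lesssim1$.

\emph{Sensitivity.} We claim that
\begin{equation}\label{eq:sens}
\ell_E(z,i\rho(z))\lesssim1/\delta(\tau(z)).
\end{equation}
Let $a=(z,i\rho(z))$ and $b=(w,j\rho(w))$, and assume that $\delta_0=\delta(\tau(z))>0$. Since $|E(a)-z|\le\rho(z)$, and likewise for $b$,
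\begin{equation}\label{eq:crude}
|E(a)-E(b)|\le2|z-w|+2\rho(z).
\end{equation}
If $i\ne j$, then $\rho(z)\le2|a-b|$ and \eqref{eq:crude} suffices. It also suffices if $|z-w|\ge c\delta_0\rho(z)$, for a fixed $c>0$.

In the remaining case, $i=j$ and $|\tau(z)-\tau(w)|<3c\delta_0\,\rho(\tau(z))$. For $c$ small enough, \eqref{eq:mesh} shows that $\tau(w)\in U$ and that $\theta(\tau(z))$ and $\theta(\tau(w))$ both lie in $[\delta_0/2,1-\delta_0/2]$. Let $\psi(s)=(2i+s)/3$ on this interval, and interpolate linearly to $\psi(0)=0$ and $\psi(1)=1$. Then $\Lip(\psi)\le2/\delta_0$, and $E_i=\Phi_\psi$ at $\tau(z)$ and $\tau(w)$. Lemma~\ref{lem:profile} gives $|E(a)-E(b)|\lesssim|z-w|/\delta_0$, which proves \eqref{eq:sens}.

\emph{Choice of shift.} Take $\xi$ uniformly distributed in the ball of radius $1/2$. For fixed $z\in U$, the point $\tau(z)$ is uniform in the ball of radius $\rho(z)/2$ about $z$. Every simplex meeting this ball lies in the concentric ball of radius $\rho(z)$. Summing \eqref{eq:vol} over these simplices gives $\mathbb P\{\delta(\tau(z))\le s\}\lesssim s^q$. Hence
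\[
\mathbb E\,\delta(\tau(z))^{-p}\lesssim1+\int_1^\infty t^{p-1-q}\,dt\lesssim\frac1{q-p}.
\]
This also holds for $z\notin U$. Integrating against $\nu$ and using Tonelli's theorem, we find a $\xi$ for which \eqref{eq:two} holds.
\end{proof}

By rescaling the last coordinate, Proposition~\ref{prop:two} holds for every Lipschitz $\rho\ge0$. The constants then depend on $m$ and an upper bound for $\Lip(\rho)$.

\subsection{Error Estimates}

\begin{thm}\label{thm:upper}
Let $X\subset\IR^N$ be a compact polyhedron of dimension at most $m$. There are constants $C$ and $S$, depending only on $X$ and $m$, such that the following hold for every probability measure $\mu$ on $X$.
\begin{enumerate}
\item[(i)] For each $0<p<q$ there is an exact pair on $X$ with
\begin{equation}\label{eq:moment}
\boxed{\Lip(D)\le C,\qquad\int\ell_E^p\,d\mu\le C(q-p)^{-S}}
\end{equation}
\item[(ii)] For each $\Lambda\ge2$ there is a $\Lambda$-stable autoencoder with
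\begin{equation}\label{eq:upper}
\boxed{\mu\{\err>0\}+\int\err^2\,d\mu\le C\Lambda^{-q}(\log\Lambda)^S}
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
We first prove \eqref{eq:moment} for sets of the form
\[
W_S=\{(z,t_1,\dots,t_S)\in\IR^{m+S}:\ t_s\in\{0,\rho_s(z)\}\text{ for all }s\},
\]
where the $\rho_s\ge0$ are Lipschitz. Constants may depend on $m$, $S$, and the $\Lip(\rho_s)$, but not on $\mu$ or $p$. We use induction on $S$, the case $S=0$ being trivial.

Write $a=(a',t_S)$, and take an exact pair $(E',D')$ on $W_{S-1}$ for the distribution of $a'$. Let $\pi$ be the projection onto the first $m$ coordinates, and put $\rho=\rho_S\circ\pi\circ D'$. Then $\Lip(\rho)\lesssim1$ and $\rho(E'(a'))=\rho_S(z)$. Thus
\[
\Psi(a)=(E'(a'),t_S)
\]
maps $W_S$ into $W_\rho$, and $\ell_\Psi(a)\le1+\ell_{E'}(a')$. Let $\nu$ be the image under $\Psi$ of the weighted measure $(1+\ell_{E'}(a'))^p\,d\mu(a)$. Its mass is $\lesssim(q-p)^{-(S-1)}$. Take the exact pair $(E'',D'')$ of Proposition~\ref{prop:two} for $\nu$, and set
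\[
E=E''\circ\Psi,\qquad D=(D'\times\id)\circ D''.
\]
This is an exact pair on $W_S$ with $\Lip(D)\lesssim1$ and
\[
\int\ell_E^p\,d\mu\le\int\ell_{E''}^p\,d\nu\lesssim(q-p)^{-S}.
\]

Now consider $X$. We may assume that $N>m$. After a generic rotation, $\pi$ is injective on the affine hull of each simplex of $X$. Then $X$ lies in the graphs of finitely many, say $J$, affine maps $\IR^m\to\IR^{N-m}$. Sort their $j$th components pointwise to obtain Lipschitz functions $f_{j,1}\le\dots\le f_{j,J}$. For $(z,y)\in X$ define
\[
\rho_{j,i}=f_{j,i+1}-f_{j,i},\qquad t_{j,i}=\min\{y_j,f_{j,i+1}(z)\}-\min\{y_j,f_{j,i}(z)\},\qquad 1\le i<J.
\]
Since $y_j$ is one of the numbers $f_{j,i}(z)$, we have
\[
t_{j,i}\in\{0,\rho_{j,i}(z)\},\qquad y_j=f_{j,1}(z)+\sum_it_{j,i}.
\]
So $(z,y)\mapsto(z,t)$ is a Lipschitz map from $X$ into a set $W_S$ with $S=(N-m)(J-1)$. The last formula defines a Lipschitz left inverse on all of $\IR^{m+S}$. Composition proves (i).

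For (ii), let $C_0$ be the constant in (i) and put $t=\Lambda/C_0$. If $t\ge e^2$, choose $p=q-1/\log t$. Markov's inequality gives
\[
\mu\{\ell_E>t\}\le C_0t^{-p}(\log t)^S=eC_0t^{-q}(\log t)^S,
\]
and Lemma~\ref{lem:trunc} proves \eqref{eq:upper} with a larger $C$. If $t<e^2$, a constant autoencoder suffices.
\end{proof}

\begin{thm}\label{thm:sharp}
Let $M\ge3$, let $\mu$ be normalized $n$-dimensional volume on $Y_M^n$, and let $n\le m\le2n-1$. With constants and $S$ depending only on $n$ and $M$,
\begin{equation}\label{eq:sharp}
\boxed{\Lambda^{-\lceil m/2\rceil}\lesssim\mcR_m(\mu,\Lambda)\lesssim\Lambda^{-\lceil m/2\rceil}(\log\Lambda)^S,\qquad\Lambda\ge2}
\end{equation}
For $p>0$, there is an exact pair on $Y_M^n$ with $\int\ell_E^p\,d\mu<\infty$ if and only if $p<\lceil m/2\rceil$.
\end{thm}
\begin{proof}
Proposition~\ref{prop:lower}, with $\eta=0$ and $\beta=1/M$, gives the lower bound. Theorem~\ref{thm:upper} gives the upper bound and the exact pairs for $p<q$. If an exact pair had $\int\ell_E^p\,d\mu<\infty$ for some $p\ge q$, then $\mu\{\ell_E>t\}=o(t^{-q})$. Lemma~\ref{lem:trunc} would give $\mcR_m(\mu,\Lambda)=o(\Lambda^{-q})$, contradicting \eqref{eq:sharp}.
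\end{proof}

\begin{rem}
By Kirszbraun's theorem, Theorem~\ref{thm:upper} extends to bi-Lipschitz images of compact polyhedra. These include compact smooth submanifolds, by smooth triangulation. In the setting of \cite{KS}, where $m=n$, the exceptional set can therefore be given measure $O(\Lambda^{-\lceil n/2\rceil}(\log\Lambda)^S)$. For a particular manifold this need not be optimal.
\end{rem}

\subsection{Inverse Problem}

A \emph{latent space method} is a pair of maps
\begin{equation}
\boxed{L^2(\omega)\overset{\mcE}{\longrightarrow}\IR^m\overset{\mcD}{\longrightarrow}H^1(\Omega)}
\end{equation}
It is $\Lambda$-stable if both maps are Lipschitz and $\Lip(\mcE)\Lip(\mcD)\le\Lambda$. In \cite{BLLL}, $\mcD$ is the decoder followed by the operator network, and $\mcE$ sends the measurement to the latent vector returned by the optimizer.

\begin{thm}\label{thm:uc}
Consider either equation of Section~\ref{sec:ip}, with $X=Y_M^n$, $M\ge3$, and normalized volume $\mu$. The constants below depend on $n$, $M$, $\Omega$, $\omega$, and the $\varphi_j$.
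\begin{enumerate}
\item[(i)] If $n\le m\le2n-1$ and $\Lambda\ge2$, the infimum over $\Lambda$-stable methods satisfies
\begin{equation}
\boxed{\Lambda^{-q}\lesssim\inf\int\|u_a-\mcD(\mcE(u_a|_\omega))\|_{H^1(\Omega)}^2\,d\mu(a)\lesssim\Lambda^{-q}(\log\Lambda)^S}
\end{equation}
\item[(ii)] If $m\ge2n$, there is a method with $\Lambda\lesssim1$ that is exact for all $a\in X$.
\item[(iii)] There is $c_0>0$ with the following property. If $m\le2n-1$ and $\mcE,\mcD$ are continuous, then for some $a\in X$,
\begin{equation}\label{eq:stall}
\|u_a-\mcD(\mcE(u_a|_\omega))\|_\omega\ge c_0 .
\end{equation}
If $\mcE_1,\mcE_2,\dots$ are continuous and this residual is nonincreasing along the sequence for each $a\in X$, then a single $a$ satisfies \eqref{eq:stall} for all $\mcE_k$.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:stab}, the maps $A_\omega:a\mapsto u_a|_\omega\in L^2(\omega)$ and $A_\Omega:a\mapsto u_a\in H^1(\Omega)$ are bi-Lipschitz on $X$. Extend both maps and their inverses to Lipschitz maps on the whole spaces. A method $(\mcE,\mcD)$ gives the autoencoder $(\mcE\circ A_\omega,A_\Omega^{-1}\circ\mcD)$. An autoencoder $(E,D)$ gives the method $(E\circ A_\omega^{-1},A_\Omega\circ D)$. Each passage increases $\Lambda$ and the error at each point of $X$ by at most a constant factor. Thus (i) follows from Theorem~\ref{thm:sharp}, with a constant method covering bounded $\Lambda$, and (ii) follows from \eqref{eq:B}.

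For (iii), apply Lemma~\ref{lem:collision}(i) to $\mcE\circ A_\omega$, padded with zeros if $m<2n-1$. We obtain $a,b$ with the same latent vector and $|a-b|\ge1$. Lemma~\ref{lem:stab} gives $\|u_a-u_b\|_\omega\ge2c_0$, so one of the two points satisfies \eqref{eq:stall}. For a sequence $\mcE_k$, the sets on which \eqref{eq:stall} holds are nonempty, compact, and nested. They therefore have a common point.
\end{proof}

\begin{rem}
If $\mcD$ is $C^1$, any fixed number of gradient or Adam steps from a fixed initial guess defines a continuous $\mcE$. The failure in \eqref{eq:stall} is then unaffected by finer meshes or larger networks. For monotone iterations it is also unaffected by the stopping rule. The theorem does not cover exact global minimization or selection among several starts, where $\mcE$ may jump. Note also that $\Lambda$ measures the sensitivity of the latent variable, which can be much larger than that of the reconstruction $\mcD\circ\mcE$.
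\end{rem}

\section{Examples}\label{sec:examples}

\subsection{Gaussian Data}

In \cite[Section~5.3]{BLLL}, coefficient number $j$ is the value of bell curve number $j\bmod L$ at parameter number $j\bmod n$. Over a full period of $j$, each parameter therefore drives
\begin{equation}
M=L/\gcd(n,L)
\end{equation}
equally spaced bells. We consider the unperturbed coefficients, on which the autoencoders in \cite{BLLL} are tested. After reordering the coefficients and translating the parameters, they are
\begin{equation}
a=(\Gamma(x_1),\dots,\Gamma(x_n))\in\IR^N,\qquad\Gamma(x)=\bigl(e^{-\gamma(x-ls_0)^2}\bigr)_{l=1}^M ,
\end{equation}
where $s_0$ is the spacing and $N=nM$. Let the $x_k$ be independent and uniform on intervals of length $R$ that contain $[s_0,Ms_0]$. Denote the law of $a$ by $\mu_\Gamma$, and put
\[
\eta=e^{-\gamma s_0^2/4},\qquad\beta=(R\sqrt\gamma)^{-1}.
\]
The overlap $\eta$ is the height at which neighboring bells cross.

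\begin{prop}\label{prop:gauss}
With constants and $S$ depending only on $n$ and $M$, the following hold.
\begin{enumerate}
\item[(i)] If $M\ge3$, $n\le m\le2n-1$, and $2\le\Lambda\le(32\sqrt N\eta)^{-1}$, then
\begin{equation}
\boxed{\beta^{q+1}\Lambda^{-q}\lesssim\mcR_m(\mu_\Gamma,\Lambda)\lesssim\Lambda^{-q}(\log\Lambda)^S+\eta^2}
\end{equation}
\item[(ii)] If $M\ge3$ and $m=2n$, or if $M=2$ and $m=n$, there is an autoencoder with $\Lambda\lesssim1$ and $\err\lesssim\eta$ on all the data.
\end{enumerate}
\end{prop}
\begin{proof}
In each block of $a$, keep only the entry whose center is closest to $x_k$. This defines $a^*\in Y_M^n$ with $|a-a^*|\le\sqrt N\eta$. Part (ii) follows by using the exact autoencoders of Section~3.1.

The function $e^{-\gamma t^2}$ maps $[0,s_0/2]$ onto $[\eta,1]$, and its derivative is at most $\sqrt\gamma$ in modulus. Hence the law of $a^*$ satisfies the assumptions of Proposition~\ref{prop:lower}. If $\err(a^*)\ge1/8$, then $\err(a)\ge1/8-2\Lambda\sqrt N\eta\ge1/16$. This proves the lower bound in (i).

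For the upper bound, define a Lipschitz retraction $P:\IR^M\to Y_M$ by
\[
P(y)_l=\min\Bigl\{1,\bigl(y_l-\max_{l'\ne l}|y_{l'}|\bigr)_+\Bigr\},
\]
and apply it blockwise. Since $P(a^*)=a^*$, we have $|a-P(a)|\lesssim\eta$. Use Theorem~\ref{thm:upper} for the law of $P(a)$, with stability $\Lambda/\Lip(P)$, and precompose the encoder with $P$. A constant autoencoder covers the case $\Lambda<2\Lip(P)$.
\end{proof}

Every point of $Y_M^n$ is also within $C\eta$ of a Gaussian coefficient vector. For $M\ge3$, Theorem~\ref{thm:uc}(iii) therefore shows that a continuous method with $m<2n$ has error at least $c_0-C\eta$ on some Gaussian datum measured with noise at most $C\eta$.

Table~\ref{tab:cases} lists the four cases computed in \cite{BLLL}, all with $\gamma=2$. The two cases found harder there are exactly those with $M\ge3$. In the limit of separated bells it is the number of arms that matters, rather than divisibility. For instance, $(n,L)=(3,9)$ has $M=3$ and needs six latent variables for exact continuous encoding, although $n$ divides $L$. The agreement with the computations is only qualitative. For $(2,5)$, Proposition~\ref{prop:gauss}(i) covers $2\le\Lambda\le29$. For $(3,7)$, the overlap is too large for it to apply.

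\begin{table}[ht]
\centering
\caption{The Gaussian cases of \cite{BLLL}. The last column is the least latent dimension of a continuous autoencoder that is exact on the limit set $Y_M^n$.}
\label{tab:cases}
\begin{tabular}{ccccc}
\toprule
$(n,L)$&Arms $M$&Linear dimension $N$&Overlap $\eta$&Latent dimension\\
\midrule
$(2,5)$&5&10&$e^{-8}$&4\\
$(3,6)$&2&6&$e^{-18}$&3\\
$(3,7)$&7&21&$e^{-2}$&6\\
$(4,8)$&2&8&$e^{-32}$&4\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Growth of the Stability Constant}

The dimension $2n$ also appears in the conditioning of the inverse problem itself, whatever algorithm is used. As in the example of \cite[Section~3]{BLLL}, take the Laplace equation on the unit disc, and let $\omega$ be the concentric disc of radius $r<1$. The map $g\mapsto(Hg)|_\omega$ from $L^2(\partial\Omega)$ to $L^2(\omega)$ has the real Fourier basis as right singular vectors. Its singular values are
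\begin{equation}
\sigma_j=\frac{r^{k+1}}{\sqrt{2k+2}},\qquad k=\lfloor j/2\rfloor,\quad j\ge1 .
\end{equation}
For a coefficient set $X$, define the most favorable stability constant
\[
C_{\rm stab}(X)=\inf_{\{\varphi_j\}}\ \sup_{a\ne b\in X}\frac{|a-b|}{\|u_a-u_b\|_\omega},
\]
where the infimum is over $L^2(\partial\Omega)$-orthonormal systems. For $n$ linear parameters, the min--max principle gives $C_{\rm stab}([0,1]^n)=1/\sigma_n$.

\begin{prop}
For $M\ge3$, with a constant depending only on $M$,
\begin{equation}
\boxed{1/\sigma_{2n}\le C_{\rm stab}(Y_M^n)\lesssim1/\sigma_{2n}}
\end{equation}
\end{prop}
\begin{proof}
By Lemma~\ref{lem:collision}(i), there are $a\ne b$ such that $g_a$ and $g_b$ share their first $2n-1$ Fourier coefficients. Then $\|u_a-u_b\|_\omega\le\sigma_{2n}|a-b|$, which is the lower bound.

The matrix $\sqrt{2/M}\,B_M$ from \eqref{eq:B} has orthonormal rows. Complete the block diagonal matrix formed by $n$ copies of it to an orthogonal $N\times N$ matrix $O$. Choose the $\varphi_j$ so that $g_a$ has Fourier coefficients $Oa$, followed by zeros. Since $B_M$ is bi-Lipschitz on $Y_M$,
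\[
\|u_a-u_b\|_\omega^2\ge\sigma_{2n}^2\,\frac2M\sum_{k=1}^n|B_M(a^k-b^k)|^2\gtrsim\sigma_{2n}^2|a-b|^2 .\qedhere
\]
\end{proof}

Up to factors polynomial in $n$, the constant thus grows like $r^{-n}$, compared with $r^{-n/2}$ for $n$ linear parameters.

\section{Conclusions}

We have quantified how far the latent space reduction of \cite{BLLL} can be taken under a Lipschitz constraint. The main findings are the following.
\begin{enumerate}
\item On a compact polyhedron of dimension $n\le m$, the error $\Lambda^{-\lceil m/2\rceil}$ is attainable up to logarithms, for every data distribution.
\item On a product of $n$ stars with at least three arms and uniform measure, this exponent is optimal for $n\le m<2n$. Exact continuous encoding first becomes possible at $m=2n$.
\item For these data and the two model equations, the same exponent and threshold govern Lipschitz latent space methods for unique continuation.
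\end{enumerate}
We do not know whether the logarithm in \eqref{eq:sharp} is needed. We also leave open how large a network must be to attain the rate, and whether training can find such a network.

\end{document}
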